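# Epidemic Dynamics in Time-Varying Networks: Necessary and Sufficient Conditions for Dying Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual threshold for mean-field Susceptible-Infectious-Susceptible (SIS) dynamics on a time-varying network is the sign of the maximum Lyapunov exponent of the linearized system. It gives no answer when the exponent is zero. We prove a necessary and sufficient condition for dying out that holds for every finite directed time-varying network with measurable rates in $[0,1]$, without ergodicity or connectivity. At sampling times, the infection probability of each node equals $1/(1+R)$ up to constant factors, where $R$ is the effective resistance of a tree built from the linearized system. The constants depend only on the sampling step and on a bound for the total infection rate into a node. When cure and every arc recur within bounded time windows, we evaluate the criterion by explicit sums. For a fixed graph with common rates, these involve the graph only through its spectral radius and one integer. Finally, we construct two four-node systems whose solution matrices agree entrywise within a factor $1+\epsilon$ over all time intervals, while the virus dies out in only one of them. Thus no test that ignores bounded factors in the solution matrix can decide the general case.

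**Keywords:** epidemic threshold, SIS dynamics, time-varying network, Lyapunov exponent, effective resistance

## 1. Introduction

An epidemic threshold tells a defender whether a given defense removes a virus. For a static network with constant rates, an eigenvalue answers this question. When the attack, the defense and the topology change over time, the natural replacement is the maximum Lyapunov exponent (MLE) $\mu$ of the linearized dynamics.

Xu et al. [2014, Theorem 1] showed that the virus dies out if $\mu<0$, and that it survives from some initial configurations if $\mu>0$ and the system is ergodic. They asked for necessary conditions for dying out. The case $\mu=0$ is the real obstacle, because both outcomes occur there. This paper gives a condition that is necessary and sufficient throughout their mean-field model.

### 1.1 Our Contributions

We first consider arbitrary measurable rates in $[0,1]$ and arbitrary topologies. Theorem 1 determines the infection probability of every node, from every initial configuration, up to factors that involve neither time nor the number of nodes. The virus dies out exactly when certain effective resistances tend to infinity. Theorem 2 derives a sufficient and a necessary series test. The latter removes ergodicity from the threshold of Xu et al. (Corollary 1).

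We then consider the recurrent scenario, in which cure at each node, and infection over each arc that is ever used, accumulate to a fixed amount in every window of a fixed length. Theorem 3 gives the order of the infection by explicit sums, without assuming strong connectivity. Theorem 4 gives a closed form when, in addition, the graph is fixed and the rates are common to all nodes and arcs. This decides the equality case left open by Xu et al. [2014, Theorem 2] for positive mean rates, and it does not require the means to exist.

Finally, Theorem 5 shows that knowing every entry of the solution matrix over every interval, within a factor $1+\epsilon$, does not determine the outcome. This explains why the general criterion is a resistance rather than an exponent or a series test.

### 1.2 Related Work

The static threshold goes back to Lajmanovich and Yorke [1976]; see also Chakrabarti et al. [2008] and Zheng et al. [2018]. For time-dependent parameters, Han et al. [2021] prove global attractivity under an ergodicity hypothesis with uniform time averages, and give a sufficient condition for dying out. For Markov switching under irreducibility assumptions, Benaïm and Strickler [2019] treat nonzero exponents, and Nguyen and Strickler [2020] obtain extinction in time average at exponent zero. Li et al. [2026] study extinction and weak persistence in a non-autonomous diffusive SIS model through two critical numbers. To our knowledge, no necessary and sufficient condition was available for arbitrary time-varying networks.

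The closest ideas come from probability. Lyons [1992] proved that the percolation probability on a tree lies between $1/(1+R)$ and $2/(1+R)$ for a suitable resistance $R$. Pemantle and Peres [2010] compared general concave recursions on trees with capacities. We take the form of our criterion from these works. The step added here is a comparison of the continuous-time SIS flow with a finite tree, uniform over all schedules, including those with vanishing rates.

Series of reciprocal means govern survival of branching processes in varying environments [Agresti 1975; Kersting 2020]. Dolgopyat et al. [2018] proved the multitype version under uniform positivity. The additive SIS model is dual to such a process, so the strongly connected case of Theorem 3 is essentially a counterpart of their result. The constant critical case of Theorem 4 recovers the exponent of Foster and Ney [1976]. We do not claim these two special cases as new.

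**Outline:** Section 2 contains the model and the criteria. Section 3 studies examples and proves the impossibility result. Section 4 concludes with open problems.

## 2. Dying Out in Time-Varying Networks: Model and Analysis

### 2.1 The model

**Primary parameters.** The node set is $V$, with $|V|=n$. The inputs are the following measurable functions of $t\ge0$.

- $\beta_v(t)\in[0,1]$ is the cure rate of node $v$.
- $\gamma_{vu}(t)\in[0,1]$ is the infection rate over the arc $(u,v)$. It is zero when the arc is absent, and $\gamma_{vv}=0$.

Put $\Gamma=[\gamma_{vu}]$ and $B=\operatorname{diag}[\beta_v]$. Xu et al. consider $\Gamma(t)=\gamma(t)A(t)$, where $A(t)$ is an adjacency matrix.

**Other parameters and notations.**

| Symbol | Meaning |
|---|---|
| $D\ge1$ | a bound on all row sums of $\Gamma(t)$ |
| $\Vert\cdot\Vert$ | maximum norm of a vector, maximum absolute row sum of a matrix |
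| $U(t,s)$ | solution matrix of $\dot x=(\Gamma-B)x$ |
| $E(t,s)$ | diagonal solution matrix of $\dot x=-Bx$ |
| $P(t,s)$ | the nonnegative matrix $U(t,s)-E(t,s)$ |
| $\mu$ | $\limsup_{t\to\infty}t^{-1}\ln\Vert U(t,0)\Vert$ |
| $t_k=k\tau$ | sampling times, for a fixed $\tau>0$ |
| $M_k,E_k,P_k$ | the values of $U,E,P$ at $(t_k,t_{k-1})$ |
| $f(y)$ | $y/(1+y)$, with $f(\infty)=1$ |

Inequalities, quotients, powers and functions of vectors are entrywise, and $\circ$ is the entrywise product. We write $\lesssim$ and $\asymp$ for inequality and equality up to positive factors independent of time.

**The master equation.** The infection probabilities satisfy

$$\dot i_v=(1-i_v)\,\delta_v(t,i)-\beta_vi_v,\qquad \delta_v(t,i)=1-\prod_{u\in V}(1-\gamma_{vu}i_u).\tag{2.1}$$

All results also hold for the additive model $\delta_v=(\Gamma i)_v$. In both models,

$$\Gamma i-(\Gamma i)^2\le\delta(t,i)\le\Gamma i.\tag{2.2}$$

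The virus *dies out* if $i(t)\to0$.

We use the standard comparison principle for cooperative differential equations. It shows that solutions in the invariant cube $[0,1]^n$ increase with $i(0)$, that $i(t)\le U(t,s)i(s)$, and that $\|U(t,s)\|\le e^{D(t-s)}$. Since $\delta(t,ry)\ge r\delta(t,y)$ for $r\in[0,1]$, multiplying a solution by $r$ gives a subsolution. Thus every solution with strictly positive initial value is comparable to the largest one, which starts from $\mathbf 1=(1,\dots,1)^\top$.

**The resistor tree.** Fix a node $v$ and an integer $N\ge0$. We trace the possible origins of an infection at $(v,t_N)$ backward in time. Each vertex of the tree has a level, a type in $V$ and a weight. The root has level $N$, type $v$ and weight $1$.

A vertex of level $k\ge1$, type $w$ and weight $W$ has the following children at level $k-1$.

- One *stay* child has type $w$ and weight $W'=WE_k(w,w)$. Its edge has resistance $(1-E_k(w,w))/W'$.
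- For each $u$ with $P_k(w,u)>0$, one *transmission* child has type $u$ and weight $W'=WP_k(w,u)$. Its edge has resistance $1/W'$.

A vertex of level $0$, type $u$ and weight $W$ is joined to the ground by a resistance $(1-i_u(0))/(i_u(0)W)$. Let $R_v(N)\in[0,\infty]$ be the effective resistance between the root and the ground.

We use three facts about finite networks [Lyons and Peres 2016, Chapter 2]. The first is the series and parallel laws. The second is that merging vertices or lowering resistances cannot increase effective resistance. The third is Thomson's principle: effective resistance is the least energy of a unit flow, where energy is the sum over edges of resistance times squared flow.

Set $z_v(k)=1/(1+R_v(k))$. The subtree below a vertex of weight $W$ is a tree of the same kind with all resistances divided by $W$. The series and parallel laws therefore give

$$z(0)=i(0),\qquad z(k)=F_k(z(k-1)),\qquad F_k(z)=f\Big(\frac{E_kz}{1-E_kz}+P_kz\Big).\tag{2.3}$$

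The map $F_k$ is nondecreasing. With $a=E_kz$, $p=P_kz$ and $F=F_k(z)$, direct calculation gives $F=a+(1-a)\circ(1-F)\circ p$. Hence

$$a\le F\le a+p,\qquad a+p-F\ge p\circ F.\tag{2.4}$$

### 2.2 Conditions for dying out in the scenario of arbitrary parameters

We begin by bounding the error of linearization over one step. Both terms of the bound contain $P_k$. This is what allows us to dispense with lower bounds on the rates.

**Lemma 1** *(one-step error).* Let $\kappa=(3D+\tau+1)e^{2D\tau}$. If $i(t_{k-1})=y$, then

$$i(t_k)\ge M_ky-\kappa\big[(E_ky)\circ(P_ky)+P_k\,y^2\big].$$

*Proof.* Shift the step to $[0,\tau]$, drop the index $k$, and put $x(r)=U(r,0)y$. By (2.2), the bound $i\le x$ and variation of constants,

$$My-i(\tau)\le\int_0^\tau U(\tau,r)\big[x\circ\Gamma x+(\Gamma x)^2\big]\,dr.\tag{2.5}$$

Let $\widetilde U$ be the solution matrix for $\frac12\Gamma-B$, so that $E\le\widetilde U\le U$. The inequality $2x_vx_u\le2x_v^2+\frac12x_u^2$ gives
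$$\frac{d}{dr}x^2\le\big(2DI+\tfrac12\Gamma-B\big)x^2,\qquad\text{so}\qquad x(r)^2\le e^{2D\tau}\widetilde U(r,0)\,y^2.$$
By Cauchy–Schwarz, $(\Gamma x)^2\le D\,\Gamma x^2$. Variation of constants also gives
$$\int_0^\tau U(\tau,r)\Gamma(r)\widetilde U(r,0)\,dr=2\big(M-\widetilde U(\tau,0)\big)\le2P.$$
Consequently,

$$\int_0^\tau U(\tau,r)(\Gamma x)^2\,dr\le2De^{2D\tau}P\,y^2.\tag{2.6}$$

For the other term of (2.5), split $U(\tau,r)=P(\tau,r)+E(\tau,r)$. We have $P(\tau,r)U(r,0)=M-E(\tau,r)U(r,0)\le P$. Using $x\circ\Gamma x\le\frac12x^2+\frac12(\Gamma x)^2$ and (2.6), we obtain
$$\int_0^\tau P(\tau,r)[x\circ\Gamma x]\,dr\le(\tau/2+D)e^{2D\tau}P\,y^2.$$
Finally, $x(r)\le e^\tau x(\tau)$ and $\int_0^\tau E(\tau,r)\Gamma x\,dr=Py$. Therefore
$$\int_0^\tau E(\tau,r)[x\circ\Gamma x]\,dr\le e^\tau(Ey+Py)\circ Py\le e^\tau(Ey)\circ(Py)+e^{\tau+D\tau}P\,y^2.$$
Adding the three bounds proves the lemma. ∎

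**Theorem 1** *(a general necessary and sufficient condition).* Let $c=1/(7\kappa)$. For all parameters as in Section 2.1, all initial configurations, all $v\in V$ and all $N\ge0$,

$$\frac{c}{1+R_v(N)}\le i_v(t_N)\le\frac{2}{1+R_v(N)}.\tag{2.7}$$

Thus $i_v(t)\to0$ if and only if $R_v(N)\to\infty$. The virus dies out from every initial configuration if and only if $\min_vR_v(N)\to\infty$ for $i(0)=\mathbf 1$.

*Proof.* *Upper bound.* Since $F_k$ is nondecreasing, it suffices to prove $i(t_k)\le2F_k(i(t_{k-1})/2)$. Shift the step to $[0,\tau]$ and let $z$ be half the state at its start. Define
$$a(r)=E(r,0)z,\quad p(r)=P(r,0)z,\quad S=\frac{a}{1-a},\quad C=S+p,\quad\zeta=f(C).$$
Then
$$\dot S=-B(S+S^2),\qquad \dot p=\Gamma(a+p)-Bp,\qquad \zeta\le f(S)+p=a+p.$$
It follows that $\dot C\ge\Gamma\zeta-B(C+C^2)$. Dividing by $(1+C)^2$ gives
$$\dot\zeta\ge(1-\zeta)^2\circ\Gamma\zeta-B\zeta.$$
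Because $(1-\zeta)^2\ge(1-2\zeta)^+$, the function $2\zeta$ is a supersolution of the cooperative system $\dot y=(1-y)^+\circ\Gamma y-By$. By (2.2), $i$ is a subsolution with the same initial value. Hence $i(\tau)\le2\zeta(\tau)=2F_k(z)$.

*Lower bound.* Let $\psi(z)=z+z^2/4$. We prove $i(t_k)\ge c\,\psi(z(k))$ by induction. It holds for $k=0$ because $5c/4\le1$.

Put $z=z(k-1)$ and use the notation of (2.4). We have $E_kz^2\ge a^2$ and $F^2-a^2\le2p\circ F$. Therefore
$$\begin{aligned}M_k\psi(z)-\psi(F)&=(a+p-F)+\tfrac14\big(E_kz^2+P_kz^2-F^2\big)\\&\ge\tfrac12\,p\circ F+\tfrac14P_kz^2\ \ge\ \tfrac14\big(a\circ p+P_kz^2\big).\end{aligned}$$
Apply monotonicity and Lemma 1 with $y=c\,\psi(z)\le\frac54cz$. This gives
$$i(t_k)\ge c\,\psi(F)+\Big(\frac c4-\frac{25}{16}\kappa c^2\Big)\big(a\circ p+P_kz^2\big)\ge c\,\psi(F),$$
which completes the induction and proves (2.7).

For $t\in[t_{N-1},t_N]$, the inequality $\dot i_v\ge-i_v$ gives $i_v(t)\le e^\tau i_v(t_N)$. So convergence to zero at the sampling times is equivalent to convergence to zero in continuous time. ∎

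**Discussion.** By (2.4), $z(N)\le U(t_N,0)i(0)$, so the criterion contains the sufficient condition $\mu<0$.

With $\tau=1/D$ we have $c\ge1/(260D)$, and this order is optimal for (2.1). To see this, let $D$ infected nodes attack one healthy node at rate $1$, with no cure. At time $\tau$ that node has infection probability at most $1/D$, whereas its resistance is $1$.

Evaluating $R_v(N)$ by (2.3) is still a nonlinear recursion. The gain is that $R_v(N)$ belongs to a linear network, so that cuts certify extinction and flows certify survival. The remaining results use this to obtain explicit conditions.

**Theorem 2** *(two succinct tests).* Let $x(t)=U(t,0)i(0)$ and $\varepsilon_k=1-\max_vE_k(v,v)$. For all parameters as in Section 2.1,

$$\frac{c\,\|x(t_N)\|}{1+\sum_{k=1}^N\|x(t_k)\|}\ \le\ \|i(t_N)\|\ \le\ 2\Big(1+\sum_{k=1}^N\frac{\varepsilon_k}{\|U(t_N,t_{k-1})\|}\Big)^{-1}.$$

*Proof.* The weights at level $k-1$ add up to the $v$-th row sum of $U(t_N,t_{k-1})$. An edge leading to such a vertex, of weight $W'$, has resistance at least $\varepsilon_k/W'$. Merging the vertices of each level gives
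$$R_v(N)\ge\sum_{k=1}^N\frac{\varepsilon_k}{\|U(t_N,t_{k-1})\|}.$$

For the other bound, put $\Lambda_k=1+\sum_{j=1}^k\|x(t_j)\|$. By (2.3), $F_k(z)\ge f(M_kz)$. Induction then gives $z(k)\ge x(t_k)/\Lambda_k$. Apply Theorem 1 to both estimates. ∎

**Corollary 1** *(survival without ergodicity).* If $\mu>0$, then every strictly positive initial configuration has $\limsup_{t\to\infty}\|i(t)\|\ge c\,(1-e^{-\mu\tau})$.

*Proof.* We have $\limsup N^{-1}\ln\Lambda_N\ge\mu\tau$, and hence $\limsup\Lambda_N/\Lambda_{N-1}\ge e^{\mu\tau}$. The lower bound of Theorem 2 equals $c\,(1-\Lambda_{N-1}/\Lambda_N)$. ∎

### 2.3 Conditions for dying out in the scenario of recurrent parameters

We now use the following hypotheses, for some $\tau_0>0$ and $b\in(0,1]$.

- **(C)** $\int_t^{t+\tau_0}\beta_v\ge b$ for all $v$ and $t$.
- **(R)** Each $\gamma_{vu}$ is either identically zero or satisfies $\int_t^{t+\tau_0}\gamma_{vu}\ge b$ for all $t$.

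Under (C), the two kinds of children need not be distinguished. In the *simple tree*, a vertex of level $k\geq1$, type $w$ and weight $W$ has one child of type $u$ whenever $M_k(w,u)>0$. The child has weight $W'=WM_k(w,u)$, and its edge has resistance $1/W'$. The ground resistances are $1/(i_u(0)W)$. The effective conductances $Y_v(k)$ of these trees satisfy

$$Y(0)=i(0),\qquad Y(k)=M_kf(Y(k-1)).\tag{2.8}$$

**Proposition 1.** Under (C), with $\tau\ge\tau_0$, we have $i(t_k)\asymp Y(k)$ entrywise. The constants depend only on $D,\tau,b$.

*Proof.* Put $\varepsilon=1-e^{-b}$ and $C(k)=1/R(k)$. With $C=C(k-1)$, Eq. (2.3) reads
$$C(k)=\frac{E_kC}{1+(I-E_k)C}+P_kf(C).$$
Hence $M_kf(C)\le C(k)\le\varepsilon^{-1}M_kf(\varepsilon C)$, where infinite values are understood as limits.

Initially, $Y(0)\le C(0)$ and $f(\varepsilon C(0))\le i(0)\le2f(Y(0))$. Since $f(2y)\le2f(y)$, induction gives $Y(k)\le C(k)\le2Y(k)/\varepsilon$ for $k\ge1$. As $\|Y(k)\|\le e^{D\tau}$, we get $z(k)=f(C(k))\asymp Y(k)$. Apply Theorem 1. ∎

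For the rest of this section assume (C) and (R), and take $\tau\ge n\tau_0$. Consider the directed graph of arcs whose rates are not identically zero. For distinct strongly connected components $J$ and $K$, write $J\prec K$ if a path leads from $J$ to $K$. Following a path at one arc per window shows that

$$e^{-\tau}b^n\le M_k(v,u)\le e^{D\tau}\tag{2.9}$$

if $u=v$ or a path leads from $u$ to $v$. All other entries of $M_k$ vanish.

Let $U_K$ be the $K\times K$ block of $U$, and put $g_K(N,k)=\|U_K(t_N,t_k)\|$. Define the following quantities for the components in upstream-to-downstream order:

$$q_K(0)=\max_{v\in K}i_v(0),\qquad q_K(k)=\sum_{J\prec K}y_J(k-1)\quad(k\ge1),$$

$$y_K(N)=\max_{0\le j\le N}\ \min\Bigg\{\sum_{k=j}^Ng_K(N,k)\,q_K(k),\ \Big(\sum_{k=j}^N\frac1{g_K(N,k)}\Big)^{-1}\Bigg\}.\tag{2.10}$$

**Theorem 3** *(an explicit necessary and sufficient condition).* Under (C) and (R), we have $i_v(t_N)\asymp y_K(N)$ for all $v\in K$ and $N\ge1$. The constants depend only on $n,D,\tau,b$. In particular, the virus dies out if and only if $y_K(N)\to0$ for every component $K$.

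*Proof.* We use induction along $\prec$. Write $X(k)$ for the restriction of $Y(k)$ to $K$, and $g=g_K$. By (2.8),
$$X(0)=\varphi_0,\qquad X(k)=U_K(t_k,t_{k-1})f(X(k-1))+\varphi_k,$$
where $\varphi_0$ is the initial value and $\varphi_k$, for $k\geq1$, collects the terms from outside $K$. The boundedness of $Y$, Eq. (2.9) and the induction hypothesis give $\|\varphi_k\|\asymp q_K(k)$. By (2.9), the entries of $X(N)$ are mutually comparable for $N\ge1$.

Set
$$\mathcal I(j)=\sum_{k=j}^Ng(N,k)\|\varphi_k\|,\qquad \mathcal H(j)=\sum_{k=j}^N\frac1{g(N,k)},\qquad y=\max_{0\le j\le N}\min\{\mathcal I(j),1/\mathcal H(j)\}.$$
Then $y\asymp y_K(N)$, and it remains to prove $\|X(N)\|\asymp y$.

*Lower bound.* Fix $j$. For $l\ge j$ put
$$x_l=\sum_{k=j}^lU_K(t_l,t_k)\varphi_k,\qquad\Lambda_l=1+\sum_{h=j}^{l-1}\|x_h\|.$$
If $X(l)\ge x_l/\Lambda_l$, then $f(X(l))\ge x_l/\Lambda_{l+1}$, and so $X(l+1)\ge x_{l+1}/\Lambda_{l+1}$. The inequality holds at $l=j$, hence also at $l=N$.

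For $k<N$, the entries of $U_K(t_N,t_k)$ are mutually comparable, by (2.9) applied to its first and last factors. Thus $\|U_K(t_N,t_k)\xi\|\asymp g(N,k)\|\xi\|$ for all $\xi\ge0$ and $k\le N$. This gives $\|x_N\|\asymp\mathcal I(j)$. Since $x_N\ge U_K(t_N,t_l)x_l$, it also gives $\|x_l\|\lesssim\mathcal I(j)/g(N,l)$. Therefore
$$\|X(N)\|\gtrsim\frac{\mathcal I(j)}{1+\mathcal I(j)\mathcal H(j)}\ge\frac12\min\{\mathcal I(j),1/\mathcal H(j)\}.$$

*Upper bound.* Fix $j$, and let $Z$ follow the recursion for $X$ without the inputs $\varphi_k$, starting from $Z(j)=X(j)$. Since $f(s+s')\le f(s)+s'$,
$$\|X(N)\|\le\|Z(N)\|+\mathcal I(j+1),$$
where $\mathcal I(N+1)=0$. Each entry of $Z(N)$ is the conductance of a simple tree inside $K$, with levels $j,\dots,N$. Merging each level, and using $\|Z(N)\|\le e^{D\tau}$ for the term $k=N$, gives $\|Z(N)\|\lesssim1/\mathcal H(j)$.

We always have $\|X(N)\|\le\mathcal I(0)$, which suffices if $\mathcal I(0)\le y$. Otherwise choose the largest $j$ with $\mathcal I(j)>y$. Then $1/\mathcal H(j)\le y$ and $\mathcal I(j+1)\le y$, so $\|X(N)\|\lesssim y$. ∎

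**Discussion.** The first term in (2.10) is the infection imported since time $t_j$, amplified linearly. The second is the most that saturation lets the component carry from $t_j$ to $t_N$. This pairing of a sum with a reciprocal sum resembles the two-weight Hardy criterion [Muckenhoupt 1972]. For a strongly connected graph, the condition for dying out from $\mathbf 1$ becomes $\sum_{k\le N}\|U(t_N,t_k)\|^{-1}\to\infty$.

Now let $\Gamma(t)=\gamma(t)A$ and $\beta_v(t)=\beta(t)$, where $A$ is a fixed adjacency matrix with spectral radius $\lambda_1$. Call a component $K$ *basic* if its spectral radius $\lambda_K$ equals $\lambda_1$. Let $m$ be the largest number of basic components in a $\prec$-chain. Undirected graphs and strongly connected graphs have $m=1$.

For $N\ge1$, define
$$w_j=\exp\Big(-\int_{t_{N-j}}^{t_N}(\lambda_1\gamma-\beta)\Big),\qquad H_N(\ell)=\sum_{j=1}^{\ell}w_j,$$

$$Q_1(N)=H_N(N),\qquad Q_{r+1}(N)=\min_{\ell\in\{1,\dots,N\}}\Big[H_N(\ell)+\frac{Q_r(N)}{\ell}\Big].\tag{2.11}$$

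**Theorem 4** *(a succinct necessary and sufficient condition).* Suppose the graph is fixed, the rates are common, and (C) and (R) hold. For $i(0)=\mathbf 1$,
$$\|i(t_N)\|\asymp1/Q_m(N),$$
with constants depending only on $A,\tau,b$. The virus dies out from every initial configuration if and only if $Q_m(N)\to\infty$.

*Proof.* Take $D=n$. Unrolling (2.11) gives

$$Q_m(N)=\min\ \sum_{r=1}^m\frac{H_N(\ell_r)}{\ell_1\cdots\ell_{r-1}},\tag{2.12}$$

where $\ell_1,\dots,\ell_{m-1}$ range over $\{1,\dots,N\}$ and $\ell_m=N$.

In the simple tree, say that level $N-j$ has *depth* $j$. A unit flow directed away from the root is a probability distribution $\nu$ on root-to-leaf paths. Write $\nu(\sigma)$ for the probability of passing through a vertex $\sigma$. The ground edges repeat the energy of depth $N$, so Thomson's principle gives
$$\frac1{Y_v(N)}\asymp\min_\nu\mathcal E(\nu),\qquad\mathcal E(\nu)=\sum_{j=1}^N\ \sum_{\operatorname{depth}\sigma=j}\frac{\nu(\sigma)^2}{W(\sigma)}.$$

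The *itinerary* of a path is the sequence $K_0,K_1,\dots$ of components containing its successive types. Each $K_h$ equals $K_{h-1}$ or precedes it. Fix a vertex $\sigma$ of depth $j_0$ and such an itinerary from $\sigma$ down to depth $j$. The depth-$j$ descendants that follow it have total weight

$$\asymp W(\sigma)\,\frac{w_{j_0}}{w_j}\exp\Big(-\sum_{h=j_0+1}^j(\lambda_1-\lambda_{K_h})\int_{t_{N-h}}^{t_{N-h+1}}\gamma\Big).\tag{2.13}$$

Indeed, there are at most $n$ runs within single components. A run in $K$ contributes a matrix $U_K$, whose row sums are $\asymp\exp\int(\lambda_K\gamma-\beta)$ because the block of $A$ on $K$ has a positive Perron vector. Each change of component contributes a matrix with row sums $\asymp1$, by (2.9).

*Every flow has energy $\gtrsim Q_m(N)$.* Let $T_r$ be the depth at which the path enters its $(r+1)$-st basic component, or $N$ if it never does. Thus $T_m=N$. Let $\Omega_0$ be the set of all paths. Successively choose an integer median $\ell_r$ of $T_r$ conditional on $\Omega_{r-1}$, and put
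$$\Omega_r=\Omega_{r-1}\cap\{T_r\le\ell_r\},\qquad\Omega_r'=\Omega_{r-1}\cap\{T_r\ge\ell_r\}.$$
Both events have probability at least $2^{-r}$.

Fix $1\le j\le\ell_r$. Down to depth $j-1$, a path in $\Omega_r'$ meets at most $r$ basic components. Its itinerary to that depth is determined by its list of components, the lengths of its non-basic runs, and its entry depths into the basic components after the first.

If $d$ of the depths $1,\dots,j-1$ lie in non-basic components, there are $\lesssim(d+1)^n\ell_1\cdots\ell_{r-1}$ such itineraries. By (2.13) and (R), each has weight $\lesssim\theta^d/w_{j-1}$ for a fixed $\theta\in(0,1)$. Sum over $d$ and take one more step, noting that $w_j\asymp w_{j-1}$. The depth-$j$ vertices visited by $\Omega_r'$ then have total weight $\lesssim\ell_1\cdots\ell_{r-1}/w_j$.

These vertices carry flow at least $2^{-r}$. By Cauchy–Schwarz, the energy at depth $j$ is $\gtrsim w_j/(\ell_1\cdots\ell_{r-1})$. Summing over $j\le\ell_r$ shows that $\mathcal E(\nu)$ dominates each term of (2.12) up to a constant. Hence $\mathcal E(\nu)\gtrsim Q_m(N)$ for every root.

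*Some root has a flow of energy $\lesssim Q_m(N)$.* We may assume $N\ge m$, since otherwise both sides of the theorem are $\asymp1$. Take a minimizer in (2.12), and replace each $\ell_r$ by $\max_{s\le r}\ell_s$. Each new term is at most one of the old terms, so the sum grows by at most a factor $m$.

Choose basic components $J_m\prec\dots\prec J_1$ and a root in $J_1$. Put $a_r=\max\{1,\lfloor\ell_r/m\rfloor\}$. For $r<m$, choose $T_r$ independently and uniformly from $\{(r-1)a_r+1,\dots,ra_r\}$. These depths increase strictly, and $T_r\le\max\{\ell_r,m\}\le N$. Take the itinerary that moves from $J_r$ to $J_{r+1}$ at depth $T_r$, which is possible by (2.9). Among the paths with this itinerary, choose one with probability proportional to the weight of its leaf.

A vertex $\sigma$ of depth $j$ with type in $J_r$ determines $T_1,\dots,T_{r-1}$. Applying (2.13) from $\sigma$ and from the root gives
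$$\nu(\sigma)\lesssim\frac{W(\sigma)\,w_j}{a_1\cdots a_{r-1}}.$$
Such vertices carry total flow at most $1$ at each depth, and none beyond depth $\max\{\ell_r,m\}$. Since $a_s\asymp\ell_s$ and $w_1,\dots,w_m\asymp1$, their energy is $\lesssim H_N(\ell_r)/(\ell_1\cdots\ell_{r-1})$. Sum over $r$ and apply Proposition 1. ∎

**Corollary 2** *(independent random rates).* In the setting of Theorem 4, suppose the variables $\xi_k=\int_{t_{k-1}}^{t_k}(\lambda_1\gamma-\beta)$ are independent, identically distributed and not almost surely zero. From a strictly positive configuration, the virus dies out with probability one if $\mathsf E\xi_1<0$, and with probability zero if $\mathsf E\xi_1\ge0$.

*Proof.* With $S_k=\xi_1+\dots+\xi_k$, we have
$$Q_1(N)=\sum_{k=0}^{N-1}e^{S_k-S_N},\qquad N^{1-m}Q_1(N)\le Q_m(N)\le mQ_1(N).$$
If $\mathsf E\xi_1<0$, then $Q_1(N)\ge e^{-S_N}$ grows exponentially almost surely.

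Otherwise we use the ladder-time argument familiar from critical affine recursions [Babillot et al. 1997]. Let $\sigma_j$ be the strict ascending ladder times of $S$. Their durations and heights $(L_j,Z_j)$ are independent and identically distributed, with $Z_j>0$. For a walk with bounded steps, nonnegative mean and $\xi_1\not\equiv0$, one has $\Pr(L_1>k)=O(k^{-1/2})$ [Feller 1971, Chapter XII]. Hence $\mathsf E\ln L_1<\infty$. Now
$$Q_1(\sigma_j)\le\sum_{l=1}^jL_le^{-(Z_l+\dots+Z_j)}\ \overset{d}{=}\ \sum_{l=1}^jL_le^{-(Z_1+\dots+Z_l)}.$$
The last sums converge almost surely, since $\ln L_l=o(l)$ and the heights have positive mean. Thus the sequence $Q_1(\sigma_j)$ is tight, and it tends to infinity with probability zero. ∎

## 3. Example Study

### 3.1 Methodology

We examine the criteria on schedules with $\mu=0$. The conclusions concern infinite time, so we derive them exactly instead of simulating. Throughout, $\tau=1$ and $i(0)=\mathbf 1$. Every present arc has rate $1/2$, and all cure rates lie in $[1/4,3/4]$. The examples therefore belong to the original model of Xu et al.

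### 3.2 Confirmation of the role of $m$ in fixed graphs

Take a fixed graph with $\lambda_1=1$. If $\beta=1/2$, then $H_N(\ell)=\ell$, and Theorem 4 gives the Foster–Ney rate $\|i(t)\|\asymp t^{-1/2^{m-1}}$ for $t\ge1$.

If $\beta(t)=\frac12-\frac14(1+t)^{-\theta}$ with $0<\theta<1$, then $H_N(\ell)\asymp\min\{\ell,N^\theta\}$. Thus $\|i(t)\|\asymp t^{-\theta/2^{m-1}}$, although the linearized system grows faster than every power of $t$.

The integer $m$ can also change the outcome. In cycle $h=1,2,\dots$, let $\beta=3/4$ for $h$ time units and then $\beta=1/4$ for $h$ time units. The integral $\int_0^t(\frac12-\beta)$ is nonpositive and vanishes between cycles. Hence $Q_1(N)$ is at least the number of completed cycles, and the virus dies out when $m=1$.

At the end of cycle $h$, however, $Q_1(N)=O(h)$ and $H_N(h)=O(1)$. Taking $\ell=h$ in (2.11) gives $Q_2(N)=O(1)$, so the virus does not die out when $m=2$. A single undirected edge has $m=1$. Two disjoint undirected edges joined by one directed arc have $m=2$. Both graphs have $\lambda_1=1$.

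### 3.3 Confirmation that approximate solution matrices cannot decide the outcome

**Theorem 5** *(no general criterion ignores bounded factors).* For every $\epsilon>0$ there are two systems on the same undirected time-varying graph with four nodes, with rates as in Section 3.1, whose solution matrices satisfy
$$U(t,s)\le U'(t,s)\le(1+\epsilon)\,U(t,s)\qquad\text{entrywise, for all }0\le s\le t.$$
In the first, the virus dies out from every initial configuration. In the second, it dies out from no strictly positive initial configuration.

*Proof.* *Construction.* The edges $\{1,2\}$ and $\{3,4\}$ are always present. The nodes of the first pair have cure rate $\frac12-a_1(t)$, and those of the second have cure rate $\frac12-a_2(t)$. The edges $\{1,3\}$ and $\{2,4\}$ are present when $\chi(t)=1$ and absent when $\chi(t)=0$. With $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$,
$$\Gamma-B=L\otimes I+I\otimes\tfrac12(X-I),\qquad L=\operatorname{diag}[a_1,a_2]+\tfrac12\chi X.$$
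Hence $U(t,s)=\Phi(t,s)\otimes e^{(t-s)(X-I)/2}$, where $\Phi$ is the solution matrix of $L$. The second factor is stochastic. So $Y$ is constant on each pair, and its two values follow (2.8) with $\Phi(k,k-1)$ in place of $M_k$. By Proposition 1, it suffices to study these values.

The first system runs through cycles $h=2,3,\dots$, each with two parts.

1. A *mixing step* of length $1$ has $\chi=1$ and $a_1=a_2=-\ln\cosh\frac12$. Its matrix is $\Sigma=I+\tanh(\frac12)X$.
2. A *separated phase* of length $2h^2$ has $\chi=0$ and $a_2=1/(2h)$. Here $a_1=-1/4$ in the first half and $a_1=1/4$ in the second. Its matrix is $\operatorname{diag}[1,e^h]$.

The second system differs only in that $a_1$ is increased by a fixed $\alpha\in(0,1/4]$ during the first time unit of each separated phase.

*The solution matrices.* Cut the time axis at the midpoints of the mixing steps. Between consecutive cuts, the matrices of the two systems are
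$$\Sigma^{1/2}\operatorname{diag}[1,e^h]\,\Sigma^{1/2}\qquad\text{and}\qquad\Sigma^{1/2}\operatorname{diag}[e^\alpha,e^h]\,\Sigma^{1/2}.$$
The fixed matrix $\Sigma^{1/2}$ has positive entries. So the entrywise ratios lie in $[1,1+C_0\alpha e^{-h}]$ for an absolute constant $C_0$.

On any part of one piece, comparison gives $\Phi\le\Phi'\le e^\alpha\Phi$. Every interval consists of complete pieces and at most two partial ones. Therefore
$$U\le U'\le e^{2\alpha}\prod_{h\ge2}(1+C_0\alpha e^{-h})\ U\le(1+\epsilon)U$$
when $\alpha$ is small.

*The first system.* The scalar recursion $y_l=m_lf(y_{l-1})$ has the solution

$$y_l=\frac{\Pi_l\,y_0}{1+y_0\sum_{j=0}^{l-1}\Pi_j},\qquad\Pi_l=m_1\cdots m_l.\tag{3.1}$$

Let $p_h$ and $q_h$ be the two values at the start of cycle $h$. Applying (3.1) to the second pair gives
$$q_{h+1}\le\frac{e^{1/(2h)}-1}{1-e^{-h}}\to0.$$
For the first pair, $\Pi_l\le1$ throughout a separated phase, so $p_{h+1}\le f(p_h)+q_h$. The sequence $p_h$ is bounded, and its upper limit $p$ satisfies $p\le f(p)$. Hence $p_h\to0$.

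During cycle $h$, both values are at most $\max\{p_h+q_h,\ e^{1/(2h)}-1\}$. Thus $Y(k)\to0$, and the virus dies out.

*The second system.* For the first pair, a separated phase ends with $\Pi_l=e^\alpha$. The sum in (3.1) is bounded by two geometric series, hence by a constant $C_1$ independent of $h$. After mixing, the first value is at least $f(p_h)$. Therefore
$$p_{h+1}\ge\frac{e^\alpha p_h}{1+(C_1+1)p_h}.$$
By induction, $p_h\ge\min\{1,(e^\alpha-1)/(C_1+1)\}>0$ for all $h$. The virus does not die out from $\mathbf 1$, nor from any other strictly positive configuration. ∎

**Discussion.** The two systems have the same MLE. It is zero, by Corollary 1 for the first system and the bound $i\le Ui(0)$ for the second. Any criterion that is unchanged when the entries of $U(t,s)$ are multiplied by factors bounded above and below gives them the same verdict. This includes the tests of Theorem 2 and formula (2.10), so hypothesis (R) cannot be dropped from Theorem 3. The resistance separates the two systems because it multiplies one-step entries along individual paths.

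## 4. Conclusion

For mean-field SIS dynamics with measurable rates in $[0,1]$ on any finite time-varying network, dying out is equivalent to the divergence of effective resistances. This answers the question of Xu et al. about necessary conditions. With recurrent cure and recurrent arcs, the criterion reduces to explicit sums that also give the order of decay. Without recurrent arcs, no test that ignores bounded factors in the solution matrix is both necessary and sufficient.

Several questions remain open. What are the best constants in (2.7)? How long may arcs remain absent before (2.10) fails? Which defense schedule makes the resistances diverge at the least cost?
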